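# The Backpropagation Complexity of Maximizing Sums of Concave over Modular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of Concave over Modular functions (SCMs) are widely used submodular objectives. One forward and backward pass through a shallow network returns the value and gradient of their concave extension. Recent algorithms use only $O(\sqrt n)$ such passes, but their guarantees require balanced weights. Under a knapsack constraint they also lose a factor $1/2$ and spend $n$ extra evaluations. In this work, we ask how many passes are needed to find a good set for an arbitrary SCM. We answer the question, up to logarithmic factors, for every matroid and every knapsack constraint. Let $\chi$ be the least number such that $\mathbf 1/\chi$ lies in the constraint polytope, so that $\chi=n/k$ for a cardinality constraint. An $\alpha$-approximation in expectation takes $\tilde\Theta(1+\alpha^2\chi)$ passes, for $\alpha$ up to $1-1/e-\varepsilon$ under a matroid and up to $1/2-\varepsilon$ under a knapsack. The factor $1/2$ is a sharp threshold: exceeding it by a constant takes $\Omega(n/\log n)$ passes on a knapsack with $\chi<2$. The lower bounds hold for randomized algorithms, exact real-valued answers, and smooth SCMs with polynomially many terms.

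## 1 Introduction

Submodular functions model diminishing returns in coverage, summarization and data selection. For a monotone objective under a cardinality constraint, the greedy algorithm achieves ratio $1-1/e$ (Nemhauser et al., 1978), and doing better is NP-hard (Feige, 1998). Much later work has therefore concentrated on speed. In the value oracle model, linearly many queries suffice (Mirzasoleiman et al., 2015), and nearly linearly many are necessary (Li et al., 2022; Peng & Rubinstein, 2025).

Structured objectives offer a stronger oracle. Karimi et al. (2017) optimized a concave relaxation of coverage functions by gradient ascent and then rounded the result. Bai et al. (2018) extended this approach to deep submodular functions. Lv et al. (2026) accelerated it for SCMs, counting evaluations of the concave extension and backpropagations through it. We call one evaluation together with one backpropagation a *pass*.

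Lv et al. need only $O(\sqrt{n/\varepsilon})$ passes under cardinality and partition matroid constraints, which is well below the value oracle barrier. However, their guarantee depends on the ratio of the smallest to the largest weight in each term, and it is vacuous once a single weight is zero. For $0/1$ weights and a cardinality constraint, Fahrbach et al. (2026) approach the optimal ratio of Barman et al. (2021), using the explicit instance and $\tilde O(n/\varepsilon)$ gradient steps. Polylogarithmically many gradients of the *multilinear* extension are also known to suffice (Ene et al., 2019), but a pass does not return that gradient.

This leaves a basic question: *how many passes does it take to find a good set when the weights are arbitrary?*

Table 1: Representative results for fixed $\varepsilon$. Here $1\le\chi\le n$, and $\tilde O$ hides logarithms of $n$ and of the numerical range.

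| Method | Access | Constraint | Approximation Guarantee | Query Complexity |
|---|---|---|---|---|
| Mirzasoleiman et al. (2015) | Values | Cardinality | $1-1/e-\varepsilon$ | $O(n)$ |
| Ene & Nguyen (2019) | Values | Knapsack | $1-1/e-\varepsilon$ | $\tilde O(n)$ |
| Bai et al. (2018) | Passes | Matroid | Weight-dependent | $O(n^2)$ |
| Lv et al. (2026) | Passes | Partition matroid | Weight-dependent | $O(\sqrt n)$ |
| Lv et al. (2026) | Passes | Knapsack | Weight-dependent, below $1/2$ | $O(n)$ |
| **Corollary 1** | Passes | Matroid | $1-1/e-\varepsilon$ | $\tilde O(\chi)$ |
| **Theorem 2** | Passes | Knapsack | $1/2-\varepsilon$ | $\tilde O(\chi)$ |
| **Theorem 3** | Passes | Matroid or knapsack | $\alpha\le 0.08$ | $\tilde O(1+\alpha^2\chi)$ |
| **Theorem 4** | Passes | Every matroid or knapsack | $\alpha$ | $\Omega(\alpha^2\chi/\log\chi)$ |
| **Theorem 5** | Passes | A knapsack with $\chi<2$ | $1/2+\varepsilon$ | $\Omega(n/\log n)$ |

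In this work, we show that the answer is governed by a single parameter $\chi$ of the constraint; see Table 1. Under a cardinality constraint, a constant ratio takes $\tilde\Theta(n/k)$ passes. Thus about $\sqrt n$ passes suffice exactly when $k$ is at least about $\sqrt n$. For small $k$, gradients of the concave extension are exponentially weaker than those of the multilinear extension. For knapsacks, the $n$ singleton evaluations of Lv et al. can be avoided when $\chi\ll n$, but their factor $1/2$ cannot be improved in general without nearly $n$ passes.

The main difficulty in the lower bounds is that an exact gradient reports on all $n$ elements at once. We prove a masking lemma that removes the advantage of exact answers while keeping the objective an SCM.

## 2 Background and Problem Setup

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and write $f(Y\mid R)=f(Y\cup R)-f(R)$.

**Definition 1 (SCM).** Let $\phi_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, for $i\in V$, be continuous, nondecreasing and concave, with $\phi_i(0)=0$. Let $\mathbf m_i\in\mathbb R^n_{\ge0}$. The concave extension $F$ and the SCM $f$ are
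$$F(\mathbf x)=\sum_{i\in V}\phi_i(\mathbf m_i\cdot\mathbf x),\quad \mathbf x\in[0,1]^n,\qquad f(S)=F(\mathbf 1_S).$$

**Definition 2 (Pass).** A pass at $\mathbf x\in[0,1]^n$ returns $F(\mathbf x)$ and all the numbers $\partial_jF(\mathbf x)=\sum_i m_{ij}\phi'_{i+}(\mathbf m_i\cdot\mathbf x)$. Here $\phi'_{i+}$ is the right derivative, and $0\cdot\infty=0$.

The function $f$ is monotone and submodular, and each $\partial_jF$ is nonincreasing in $\mathbf x$. In the notation of Lv et al., a pass costs $T_1+T_2$. An algorithm knows the constraint, learns about $f$ only through passes, and is charged only for passes. In particular, our lower bounds do not apply to algorithms that read the weights. All approximation ratios are in expectation, relative to the best feasible value $\mathrm{OPT}>0$.

We consider matroid constraints and knapsack constraints $c(S)\le B$ with positive costs. We assume that all singletons are feasible. Let $\mathcal P$ be the matroid polytope or $\{\mathbf x\in[0,1]^n:\mathbf c\cdot\mathbf x\le B\}$, and set
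$$\chi=\min\{t\ge1:\mathbf 1/t\in\mathcal P\}.$$
Thus $\chi=\max_{X\ne\emptyset}|X|/\operatorname{rk}(X)$ for a matroid, and $\chi=\max\{1,c(\mathcal N)/B\}$ for a knapsack.

Maximizing $F$ and then rounding does not solve the problem. Take $k=1$ and $F(\mathbf x)=\sum_{i<n}\min\{1,(n-1)x_i+x_n/2\}$. The fractional optimum has $x_n=0$ and rounds to value $1$, whereas $f(\{n\})=(n-1)/2$.

Our algorithms need a bound on the numerical range. Given $\varepsilon\in(0,1/50]$, put $\theta=(\varepsilon/n)^5$. We assume that a number $\Lambda\ge\ln(n/\varepsilon)$ is known such that
$$F(e^{-\Lambda}\mathbf e_j)\le\theta\,\mathrm{OPT}\qquad\text{for all }j.\tag{1}$$
Every SCM has a finite $\Lambda$. Suppose the activations are positive multiples of $\sqrt u$, $\min\{u,1\}$, $1-e^{-u}$ or $\ln(1+u)$. Then $\Lambda=10\ln(n/\varepsilon)+\ln(1+\max m_{ij})$ works, because the last three functions lie between $u/(1+u)$ and $u$.

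We write $X\sim\mathbf x$ if $X$ contains each $j$ independently with probability $x_j$. The multilinear extension $F_m(\mathbf x)=\mathbb E_{X\sim\mathbf x}f(X)$ satisfies $F_m(t\mathbf x)\ge tF_m(\mathbf x)$ for $t\in[0,1]$. We use two rounding procedures. They apply to every monotone submodular $f$ and make no queries.

- **(R1)** For $\mathbf x$ in a matroid polytope, randomized pipage rounding returns an independent set $X$ with $\mathbb Ef(X)\ge F_m(\mathbf x)$ (Calinescu et al., 2011).
- **(R2)** For $\mathbf x\in[0,1]^n$, pipage rounding along the directions $\mathbf e_i/c_i-\mathbf e_j/c_j$ returns sets $X,X'\subseteq\operatorname{supp}\mathbf x$ with $c(X)\le\mathbf c\cdot\mathbf x$, $|X'|\le1$ and $\mathbb Ef(X\cup X')\ge F_m(\mathbf x)$ (Ageev & Sviridenko, 2004; Lv et al., 2026, Appendix D).

## 3 Optimization with Few Passes

The method has three components: (i) we turn gradients into value shares for a whole set of elements at once; (ii) we learn a fractional solution from the shares of random sets; and (iii) we round, treating expensive items separately under a knapsack constraint.

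**Shares from Gradients.** Let $t_r=(1-\varepsilon)^r$ and $M=\lceil\Lambda/\varepsilon\rceil$. For sets $R$ and $Z$, define
$$\psi_j(R,Z)=\varepsilon\sum_{r=0}^Mt_r\,\partial_jF(\mathbf 1_R+t_r\mathbf 1_{Z\setminus R})\qquad(j\in Z\setminus R),$$
and let $\psi_j(R,Z)=0$ for all other $j$. Together these shares cost $M+1$ passes. They discretize the value of Aumann & Shapley (1974), also known as integrated gradients.

**Lemma 1.** *For all $Y\subseteq Z$ and $j\in Z$,*
$$\sum_{l\in Y}\psi_l(R,Z)\le f(Y\mid R),\qquad \psi_j(R,Z)\ge(1-\varepsilon)f\big(j\mid R\cup(Z\setminus j)\big)-\theta\,\mathrm{OPT}.$$

*Proof.* For the first bound, we may assume $Y\cap R=\emptyset$. Let $u(t)=F(\mathbf 1_R+t\mathbf 1_Y)$. Since partial derivatives are nonincreasing, the terms with index $r$ contribute at most $\varepsilon t_ru'_+(t_r)\le u(t_r)-u(t_{r+1})$. Summing over $r$ gives the bound.

The second bound is trivial for $j\in R$. Otherwise let $u(t)=F(\mathbf 1_{R\cup(Z\setminus j)}+t\mathbf e_j)$. For $r\ge1$, the $r$-th term is at least $\varepsilon t_ru'_+(t_r)\ge(1-\varepsilon)(u(t_{r-1})-u(t_r))$. Sum over $r$ and use $u(t_M)-u(0)\le F(t_M\mathbf e_j)\le\theta\,\mathrm{OPT}$. □

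**Share Ascent.** Shares are observed only for the elements of $Z$, so the feedback is that of a combinatorial semi-bandit (Audibert et al., 2014). Their sizes may vary widely. We therefore keep one copy of each element per scale and use the weighted entropy of Bubeck et al. (2017). The layers in Algorithm 1 follow online greedy (Streeter & Golovin, 2008), and their geometric weights follow the non-oblivious potential of Filmus & Ward (2014).

Let $\lambda_r=2^{-r}f(\mathcal N)$ for $0\le r\le H=\lceil\log_2(n/\theta)\rceil$. Given $U\subseteq\mathcal N$ and $\mathbf z=(z_{jr})_{j\in U,\,0\le r\le H}$, let $y_j(\mathbf z)=\sum_rz_{jr}$ on $U$ and $y_j(\mathbf z)=0$ elsewhere. Define
$$D(\mathbf z,\mathbf z')=\sum_{j,r}\lambda_r\Big(z_{jr}\ln\frac{z_{jr}}{z'_{jr}}-z_{jr}+z'_{jr}\Big).$$

---

**Algorithm 1** Share Ascent

**Require:** base set $S$; pool $U$; down-closed polytope $\mathcal Q\subseteq[0,1]^n$ containing $\mathbf e_j$ for all $j\in U$; number of layers $\ell$; rates $\rho,\gamma\in(0,1]$.

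1. Set $z_{jr}\leftarrow\theta/n^2$ for all $j,r$, and $T\leftarrow\lceil14\Lambda/(\gamma\varepsilon^2)\rceil$.
2. **For** $t=1,\dots,T$:
   - Set $\mathbf y^{(t)}\leftarrow\mathbf y(\mathbf z)$. Draw $i\in\{1,\dots,\ell\}$ with probability $\pi_i=\rho(1+\rho)^{i-1}/((1+\rho)^\ell-1)$.
   - Independently draw $Y_1,\dots,Y_i\sim\rho\mathbf y^{(t)}$ and $A_1,\dots,A_i\sim\gamma\mathbf 1_U$.
   - Set $R\leftarrow S\cup\bigcup_{i'<i}(Y_{i'}\cup A_{i'})$, $Y\leftarrow Y_i$, $A\leftarrow A_i$ and $Z\leftarrow Y\cup A$.
   - Set $g_{jr}\leftarrow\mathbb 1[j\in A]\min\{\psi_j(R,Z),\lambda_r\}$ and $\tilde z_{jr}\leftarrow z_{jr}\exp(\varepsilon g_{jr}/\lambda_r)$.
   - Set $\mathbf z\leftarrow\arg\min\{D(\mathbf z',\tilde{\mathbf z}):\mathbf z'\ge0,\ \mathbf y(\mathbf z')\in\mathcal Q\}$.
3. **Return** $\mathbf y=\mathbf y^{(t)}$ for a uniformly random $t$, and $\mathbf x=\min\{\mathbf 1,\ell(\rho\mathbf y+\gamma\mathbf 1_U)\}$.

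---

**Theorem 1.** *Algorithm 1 makes $O(\Lambda^2/(\gamma\varepsilon^3))$ passes. If $O\subseteq U$, $\mathbf 1_O\in\mathcal Q$ and $X\sim\mathbf x$, then*
$$\mathbb Ef(X\mid S)\ge\big(1-(1+\rho)^{-\ell}\big)\big[(1-3\varepsilon)f(O\mid S)-2n\theta\,\mathrm{OPT}\big].$$

**Corollary 1.** *Under any matroid constraint, $O(\chi\Lambda^2\varepsilon^{-5})$ passes suffice for ratio $1-1/e-O(\varepsilon)$.*

*Proof.* Take $S=\emptyset$, $U=\mathcal N$, $\mathcal Q=\mathcal P$, $\ell=\lceil1/\varepsilon\rceil$, $\rho=1/\ell$ and $\gamma=\varepsilon/(\ell\chi)$. Theorem 1 gives $\mathbb EF_m(\mathbf x)\ge(1-1/e-O(\varepsilon))\mathrm{OPT}$. Since $\mathbf x\le\mathbf y+\varepsilon\mathbf 1/\chi$, the point $\mathbf x/(1+\varepsilon)$ lies in $\mathcal P$. Apply (R1) to it. □

**Knapsack Constraints.** Scale the costs so that $B=1$. Call an item *large* if its cost exceeds $\varepsilon^4$, and let $U$ be the set of the other items. There are at most $\chi/\varepsilon^4$ large items, so we can evaluate them individually. We run Greedy+Max (Yaroslavtsev et al., 2020) on the large items and on bundles of small items built by Algorithm 1.

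---

**Algorithm 2** Greedy+Max with Bundles

Start with $S=\emptyset$ and $p=0$, and repeat the following steps.

1. For each $b\in\{\varepsilon^2,2\varepsilon^2,\dots,\lceil\varepsilon^{-2}\rceil\varepsilon^2\}$, make $\lceil\varepsilon^{-5}\rceil$ independent runs of Algorithm 1. Use base $S$, pool $U$, $\mathcal Q=\{\mathbf y\in[0,1]^n:\mathbf c\cdot\mathbf y\le b\}$, $\ell=1$, $\rho=(1-2\varepsilon)\varepsilon^3/b$ and $\gamma=\varepsilon^4/\chi$.
2. Round each output $\mathbf x$ by (R2) to a bundle $X\cup X'$. Keep the bundle with the largest gain over $S$.
3. The candidates are this bundle, at price $\varepsilon^3$, and each large item $j\notin S$, at price $c_j$. Discard those whose price exceeds $1-p$. If none remains, **return** the best recorded set.
4. Record $S\cup C$ for every candidate $C$. Add to $S$ the candidate with the largest gain per unit price, and add its price to $p$.

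---

**Theorem 2.** *Under any knapsack constraint, Algorithm 2 achieves ratio $1/2-7\varepsilon$ with $\chi\Lambda^2\varepsilon^{-O(1)}$ passes.*

**Smaller Budgets.** Subsampling the ground set reduces the number of passes in proportion to the target ratio. Exploring with sets that are too large to be feasible saves a second such factor.

**Theorem 3.** *Fix $\varepsilon=1/50$. Under any matroid or knapsack constraint, and for any $\alpha\le0.08$, ratio $\alpha$ can be achieved with $O((1+\alpha^2\chi)\Lambda^2)$ passes.*

## 4 Lower Bounds

In this section and its proofs, $C$ denotes a sufficiently large absolute constant. The hard instances have $n^{O(1)}$ terms and Lipschitz gradients, and they satisfy (1) with $\Lambda=O(\log(n/\varepsilon))$.

### 4.1 Tightness for Every Constraint

**Theorem 4.** *Fix any matroid or knapsack constraint with $\chi\ge2$. For every randomized algorithm that makes at most $q$ passes, where $q\ge1$, there is an SCM on which its ratio is at most $C\sqrt{q\ln\chi/\chi}$.*

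**Theorem 5.** *For every $n\ge3$ there is a knapsack constraint with $\chi<2$ with the following property. Every randomized algorithm that makes at most $q$ passes, where $q\ge1$, has ratio at most $1/2+C\sqrt{q\ln n/n}$ on some SCM.*

Theorem 4 matches Corollary 1 and Theorems 2 and 3 up to logarithmic factors, for fixed $\varepsilon$. A value query costs one pass, so Ene & Nguyen (2019) match Theorem 5 in the same sense for every constant ratio in $(1/2,1-1/e)$. We do not claim that our dependence on $\varepsilon$ is optimal.

### 4.2 Hiding One Element from Exact Gradients

Value oracle lower bounds hide a valuable element behind a function that saturates quickly (Kuhnle, 2021; Li et al., 2022). A single gradient at the origin would reveal such an element. The following lemma hides it from gradients too.

**Lemma 2.** *Let $s$ be large enough and $1/s\le\delta\le1/8$. There are distributions $\mathcal D_1,\dots,\mathcal D_s$ over SCMs on $[s]$ with $s^{O(1)}$ terms such that:*

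1. *Every $f$ drawn from $\mathcal D_j$ has $f(\{j\})\ge1-4\delta$, $f([s])\le1+\delta$, and $f(\{l\})\le4\delta$ for $l\ne j$. Its extension has a Lipschitz gradient with entries at most $s^{O(1)}$.*
2. *Let $J$ be uniform in $[s]$ and let $f$ be drawn from $\mathcal D_J$. Suppose an algorithm makes at most $q$ passes, where $q\ge1$, and lists at most $1/\delta$ elements. Then it lists $J$ with probability at most $Cq\ln s/(\delta s)$.*

The construction starts from a probabilistic coverage function. The weights of the valuable element share their low moments with those of the other elements, as in lower bounds for support size estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019). This makes the element's effect on most passes tiny. An exact oracle could still detect that effect, so we cover it with a random SCM. Let $\|G\|_{C^3}$ be the largest absolute value on the cube of any partial derivative of $G$ of order $0$ to $3$.

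**Lemma 3 (Masking).** *For each $s\ge2$ there is a random function $\Xi$ on $[0,1]^s$ such that:*

1. *With probability at least $1-1/s$, $\Xi$ is the concave extension of an SCM with $s^{O(1)}$ terms, has a Lipschitz gradient, and satisfies $0\le\partial_j\Xi\le s^{-2}$.*
2. *Let $G,G'$ be $C^3$ functions with $G(\mathbf 0)=G'(\mathbf 0)$. For any algorithm making fewer than $s$ value-and-gradient queries, the transcripts on $G+\Xi$ and $G'+\Xi$ are within total variation distance $s^{O(1)}\|G-G'\|_{C^3}$.*

The functions $G$ and $G'$ need not be concave or submodular.

## Appendix A: Proof of Theorem 1

For a set $O$ and $j\in O$, let $O_{<j}=\{l\in O:l<j\}$ and $w_j=f(j\mid S\cup O_{<j})$. Then $w(O)=f(O\mid S)$. In the next lemma, $R$, $Y$ and $Z$ are the sets drawn in a uniformly random iteration.

**Lemma 4.** *If $\mathbf 1_{O\cap U}\in\mathcal Q$, then*
$$\frac1\rho\,\mathbb Ef(Y\mid R)\ge\sum_{j\in O\cap U}\mathbb Ef(j\mid R\cup Z\cup O_{<j})-3\varepsilon w(O\cap U)-2n\theta\,\mathrm{OPT}.\tag{2}$$

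*Proof.* The initial point $\mathbf z^{(1)}$ is feasible, since its entries sum to at most $1$. Also $f(\mathcal N)\le n\,\mathrm{OPT}$, so $\lambda_H\le\theta\,\mathrm{OPT}$.

For $j\in O\cap U$, let $r(j)$ be the largest $r\le H$ with $\lambda_r\ge w_j$. Then $\lambda_{r(j)}\le2w_j+\theta\,\mathrm{OPT}$. Let $\mathbf z^*$ be the indicator vector of the pairs $(j,r(j))$, which is feasible. Since $\ln(n^2/\theta)\le7\Lambda$,
$$D(\mathbf z^*,\mathbf z^{(1)})\le7\Lambda\sum_{j\in O\cap U}\lambda_{r(j)}+2\theta\,\mathrm{OPT}\le14\Lambda\big(w(O\cap U)+n\theta\,\mathrm{OPT}\big).$$

Bregman projection does not increase $D(\mathbf z^*,\cdot)$. Moreover, $e^u-1\le(1+\varepsilon)u$ on $[0,\varepsilon]$, so
$$D(\mathbf z^*,\tilde{\mathbf z})\le D(\mathbf z^*,\mathbf z)-\varepsilon\langle\mathbf g,\mathbf z^*\rangle+\varepsilon(1+\varepsilon)\langle\mathbf g,\mathbf z\rangle.$$
Summing over the iterations and dividing by $\varepsilon\gamma T$ gives
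$$\frac{1+\varepsilon}{\gamma}\,\mathbb E\langle\mathbf g,\mathbf z\rangle\ge\frac1\gamma\,\mathbb E\langle\mathbf g,\mathbf z^*\rangle-\varepsilon w(O\cap U)-n\theta\,\mathrm{OPT}.\tag{3}$$

Now fix $\mathbf z$ and $R$, and write $\mathbf y=\mathbf y(\mathbf z)$. Conditioning on $j\in A$, or on $j\in Y$, gives $Z$ the law of $Z\cup j$. By the first bound of Lemma 1,
$$\frac1\gamma\mathbb E\langle\mathbf g,\mathbf z\rangle\le\sum_jy_j\,\mathbb E\psi_j(R,Z\cup j)=\frac1\rho\mathbb E\sum_{j\in Y}\psi_j(R,Z)\le\frac1\rho\mathbb Ef(Y\mid R).$$
The marginal $f(j\mid R\cup Z\cup O_{<j})$ is at most $w_j$ and at most $f(j\mid R\cup(Z\setminus j))$. The second bound of Lemma 1 therefore gives
$$\frac1\gamma\mathbb Eg_{j,r(j)}\ge\mathbb E\min\{\psi_j(R,Z\cup j),w_j\}\ge(1-\varepsilon)\,\mathbb Ef(j\mid R\cup Z\cup O_{<j})-\theta\,\mathrm{OPT}.$$
Substitute both estimates into (3) and divide by $1+\varepsilon$. The claim follows because $\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon$ and the sum in (2) is at most $w(O\cap U)$. □

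*Proof of Theorem 1.* The number of passes is $1+T(M+1)$. Let $h_i$ be the expected gain over $S$ of the union of $i$ independent layers $Y_{i'}\cup A_{i'}$, drawn from the output $\mathbf y$. Then
$$\mathbb Ef(Y\mid R)\le\mathbb Ef(Z\mid R)=\sum_i\pi_i(h_i-h_{i-1}).$$
For $O\subseteq U$, the sum in (2) equals $\mathbb Ef(O\mid R\cup Z)$, which is at least $f(O\mid S)-\sum_i\pi_ih_i$. Hence
$$(1-3\varepsilon)f(O\mid S)-2n\theta\,\mathrm{OPT}\le\sum_{i=1}^\ell\frac{\pi_i}{\rho}\big((1+\rho)h_i-h_{i-1}\big)=\frac{h_\ell}{1-(1+\rho)^{-\ell}}.$$
Given $\mathbf y$, the union of $\ell$ layers has independent coordinates with marginals at most $\mathbf x$. Thus $h_\ell\le\mathbb Ef(X\mid S)$. □

## Appendix B: Proof of Theorem 2

Normalize $\mathrm{OPT}=1$, and let $O$ be optimal. Every bundle costs at most $\rho b+\gamma c(U)+\varepsilon^4\le\varepsilon^3$, so all recorded sets are feasible. There are at most $\varepsilon^{-4}+1$ rounds, and each takes $\chi\Lambda^2\varepsilon^{-O(1)}$ passes.

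Let $b$ be the smallest grid value with $b\ge c(O\cap U)$. Since $\rho\le\varepsilon$, Theorem 1 and (R2) show that a bundle built with this $b$ has expected gain at least
$$\varepsilon^3(1-6\varepsilon)f(O\cap U\mid S)/b-\varepsilon^4.$$
The gain lies in $[0,1]$. So with probability at least $\varepsilon^4$, it is at least its mean minus $\varepsilon^4$. All repetitions in a round fail with probability at most $e^{-1/\varepsilon}$. Hence, with probability at least $1-\varepsilon$, the retained bundle in every round has gain per unit price at least
$$(1-6\varepsilon)f(O\cap U\mid S)/b-2\varepsilon.$$
We assume this event from now on.

Let $O_1$ consist of the most expensive large item of $O$, or be empty if $O$ has no large item. Consider a round in which the bundle and all large items of $O\setminus O_1$ are affordable. By submodularity, the chosen gain per unit price $d$ satisfies
$$(1-6\varepsilon)f(O\setminus O_1\mid S)\le(d+2\varepsilon)\big(1-c(O_1)+\varepsilon^2\big).\tag{4}$$
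Suppose that every recorded set has value below $1/2-6\varepsilon$. Then so do $O_1$ and every current set $S$.

*Case 1: $c(O_1)\le1-\varepsilon$.* Put $\kappa=\max\{c(O_1),\varepsilon^3\}$. While $p\le1-\kappa$, the algorithm continues and (4) applies. In such a round $S\cup O_1$ is recorded or equals $S$, so
$$f(O\setminus O_1\mid S)\ge1-f(S\cup O_1)\ge1/2.$$
Also $1-c(O_1)+\varepsilon^2\le(1+2\varepsilon)(1-\kappa)$. Thus $d\ge\frac{1-8\varepsilon}{2(1-\kappa)}-2\varepsilon$. When $p$ first exceeds $1-\kappa$, we get $f(S)\ge1/2-6\varepsilon$, a contradiction.

*Case 2: $c(O_1)>1-\varepsilon$.* Now (4) applies while $p\le1-\varepsilon$, and its last factor is at most $2\varepsilon$. Since $f(O\setminus O_1\mid S)\ge1-f(O_1)-f(S)\ge12\varepsilon$, we get $d\ge1$. Eventually $f(S)\ge1-\varepsilon$, again a contradiction.

The expected value is therefore at least $(1-\varepsilon)(1/2-6\varepsilon)\ge1/2-7\varepsilon$. □

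## Appendix C: Proof of Theorem 3

Let $\sigma=\max\{\alpha/0.08,\chi^{-1/2}\}$, and draw $U\sim\sigma\mathbf 1$. Run Algorithm 1 with $S=\emptyset$, $\mathcal Q=\mathcal P$, $\ell=\rho=1$ and $\gamma=1/(2\sigma^2\chi)\le1/2$. This takes $O((1+\alpha^2\chi)\Lambda^2)$ passes.

Let $O$ be optimal. The differences $f(j\mid A\cup O_{<j})-f(j\mid Y\cup A\cup O_{<j})$ are nonnegative. Their sum over all $j\in O$ is $f(O\mid A)-f(O\mid Y\cup A)\le f(Y)$. Averaging (2) over $U$ and using $2n\theta\le\varepsilon\sigma$, we obtain
$$2\,\mathbb Ef(Y)\ge\mathbb E\sum_{j\in O\cap U}f(j\mid A\cup O_{<j})-4\varepsilon\sigma\,\mathrm{OPT}.$$
The event $j\in U\setminus A$ has probability at least $\sigma/2$ and is independent of $A\setminus j$. The expected sum is therefore at least $\frac\sigma2\mathbb Ef(O\mid A)\ge\frac\sigma2(\mathrm{OPT}-\mathbb Ef(A))$. Furthermore,
$$\sigma\,\mathbb Ef(A)=\sigma F_m(\sigma\gamma\mathbf 1)\le F_m(\sigma^2\gamma\mathbf 1)\le F_m(\mathbf 1/\chi).$$
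Hence $2\,\mathbb EF_m(\mathbf y)+\frac12F_m(\mathbf 1/\chi)\ge0.4\,\sigma\,\mathrm{OPT}$.

Choose $\mathbf y$ with probability $4/5$ and $\mathbf 1/\chi$ otherwise. This point lies in $\mathcal P$ and has expected multilinear value at least $0.16\,\sigma\,\mathrm{OPT}$. For a matroid, apply (R1). For a knapsack, apply (R2) and return $X$ or $X'$ with equal probability, which loses at most a factor $2$. □

## Appendix D: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We may assume that $\chi$ is large. Put $s=\lfloor\chi/2\rfloor$, so that $2\le\chi/s\le4$. We first find disjoint blocks $N_b$ of size $s$ and weights $w_b>0$, with total $\bar w$, such that:

- **(a)** Every feasible $S$ has $\sum_bw_b|S\cap N_b|\le\bar w$.
- **(b)** Let $J_b\in N_b$ be independent and uniform, and give $J_b$ weight $w_b$. Then the heaviest feasible subset of $J=\{J_b\}_b$ has expected weight at least $\bar w/10$.

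For a matroid, take a set of rank $r\ge1$ and size $\chi r$. Choose $r$ blocks inside it and set $w_b=1$. Then (a) holds. Revealing the $J_b$ one at a time gives
$$\mathbb E\operatorname{rk}(J)\ge\frac1s\sum_b\mathbb E|N_b\setminus\operatorname{span}J|\ge r-\frac\chi s\,\mathbb E\operatorname{rk}(J),$$
because $|\operatorname{span}J|\le\chi\operatorname{rk}(J)$. Hence $\mathbb E\operatorname{rk}(J)\ge r/5$.

For a knapsack, sort the items by decreasing cost and cut them into consecutive blocks, ignoring an incomplete last block. Let $w_b$ be the smallest cost in $N_b$. Then $s\bar w\le\chi B\le sB+s\bar w$. So $B\le\bar w\le4B$, which gives (a). Also $c(J)\le B+\bar w\le5B$. First fit splits $J$ into at most ten feasible sets, which gives (b).

Put $\delta=\sqrt{q\ln s/s}$. We may assume $\delta\le1/8$, since otherwise the claim is trivial. Independently for each block, draw $J_b$ and then $f_b$ from $\mathcal D_{J_b}$. Set $f(S)=\sum_bw_bf_b(S_b)$, where $S_b=S\cap N_b$. By (b), $\mathbb E\,\mathrm{OPT}\ge\bar w/20$. For the algorithm's output $S$,
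$$f_b(S_b)\le4\delta|S_b|+2\cdot\mathbb 1[J_b\in S_b]\le6\delta|S_b|+2\cdot\mathbb 1[J_b\in S_b,\ |S_b|\le1/\delta].$$
An algorithm facing $f_b$ alone can sample the other blocks itself. So Lemma 2 bounds the probability of the last event by $C\delta$. Together with (a), this gives $\mathbb Ef(S)=O(\delta)\,\mathbb E\,\mathrm{OPT}$. Some instance therefore has ratio $O(\delta)$. □

*Proof of Theorem 5.* Let $s=n-1$ and $B=s$. Items $1,\dots,s$ cost $1$ and item $n$ costs $s-1$, so $\chi<2$. We may again assume that $s$ is large and that $\delta=\sqrt{q\ln s/s}\le1/8$. Draw $J$ uniformly and $f_0$ from $\mathcal D_J$, and let $f(S)=f_0(S\setminus n)+\mathbb 1[n\in S]$.

The set $\{n,J\}$ is feasible and has value between $2-4\delta$ and $2+\delta$. Every other feasible set has value at most $1+4\delta$. By Lemma 2, the algorithm returns $\{n,J\}$ with probability at most $C\delta$. □

## Appendix E: Proof of Lemma 2

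Let $\eta=s^{-C_0}$, where $C_0$ is large compared with the exponent in part 2 of Lemma 3. Let $p=O(\log s)$ be the least integer with $(p-2)!\ge1/\eta$. Put $W=p^2/\delta^2$, so that $W\le s^3$ for large $s$. Here and in Appendix F, $\omega:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

**Matching moments.** By Markov's inequality for polynomials, every $P$ of degree at most $p$ satisfies
$$|P(1/\delta)-P(0)|\le\frac1\delta\cdot\frac{2p^2}W\max_{[0,W]}|P|=2\delta\max_{[0,W]}|P|.$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu=\nu_+-\nu_-$ on $[0,W]$, of total variation at most $2\delta$, with $\int P\,d\nu=P(1/\delta)-P(0)$ for all such $P$. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have equal mass, which is at most $\delta$.

Write $[u]$ for a unit mass at $u$, and define the probability measures
$$\mu_0\propto[0]+\nu_++\delta[W],\qquad\mu_1\propto[1/\delta]+\nu_-+\delta[W].$$
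They have the same normalizer, which lies in $[1,1+2\delta]$, and the same moments up to order $p$. Their Laplace transforms $a_i(t)=\int e^{-tm}d\mu_i(m)$ satisfy
$$a_0(1)\ge1-2\delta,\qquad a_1(1)\le3\delta,\qquad a_0(t)\le e^{-\delta/4}\ \text{ for }t\ge\tfrac1{2W}.\tag{5}$$
The last bound comes from the atom at $W$. Expanding $e^{-tm}$ to degree $p-r$ gives
$$|a_0^{(r)}(t)-a_1^{(r)}(t)|\le2W^r\eta\qquad(0\le t\le1/W,\ 0\le r\le3).\tag{6}$$

**The instances.** Let
$$\Pi_j(\mathbf x)=\prod_{l\ne j}a_0(x_l),\qquad G_0(\mathbf x)=1-\prod_la_0(x_l),\qquad G_j(\mathbf x)=1-a_1(x_j)\Pi_j(\mathbf x).$$
Then $G_j(\mathbf x)=\mathbb E[1-e^{-\mathbf m\cdot\mathbf x}]$, where the coordinates of $\mathbf m$ are independent, $m_j$ has law $\mu_1$, and the others have law $\mu_0$.

The partial derivatives of the integrand of order at most $3$ are bounded by $W^3$ and are $sW^4$-Lipschitz in $\ell_\infty$. Apply Hoeffding's inequality on a grid of mesh $\eta/(4sW^4)$. It shows that some average $\hat G_j$ of $s^{O(1)}$ samples satisfies $\|\hat G_j-G_j\|_{C^3}\le\eta$.

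Let $\mathcal D_j$ be the law of $\hat G_j+\Xi$, conditioned on the event in part 1 of Lemma 3. On that event $0\le\Xi\le1/s\le\delta$, so part 1 of Lemma 2 follows from (5).

**A pass tests few elements.** Define
$$\zeta_j(\mathbf x)=\omega(2Wx_j)\,\omega(\Pi_j(\mathbf x)/\eta),\qquad\tilde G_j=G_0+\zeta_j\,(G_j-G_0).$$
Partial derivatives of $\Pi_j$ of order $r$ are bounded by $W^r\Pi_j$. The derivatives of $\omega(\Pi_j/\eta)$ vanish unless $\Pi_j\le2\eta$. So the partial derivatives of $\zeta_j$ of order $r\le3$ are $O(W^r)$.

We have $\zeta_j=1$ wherever $x_j>1/W$ and $\Pi_j>2\eta$. Everywhere else, the order-$r$ partial derivatives of $G_j-G_0=(a_0-a_1)(x_j)\Pi_j$ are $O(W^r\eta)$, either by (6) or because $\Pi_j\le2\eta$. Hence
$$\|\hat G_j-\tilde G_j\|_{C^3}=O(W^3\eta)=O(s^{9-C_0}).\tag{7}$$

Say that $\mathbf x$ *tests* $j$ if $x_j>1/(2W)$ and $\Pi_j(\mathbf x)>\eta$. If $\mathbf x$ does not test $j$, then $\tilde G_j$ and $G_0$ have the same value and gradient at $\mathbf x$. By (5), one point tests at most $K=1+4\ln(1/\eta)/\delta$ elements.

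**Conclusion.** We may assume that $q<s$ and that the algorithm is deterministic. Define its behavior arbitrarily on answers that no SCM produces, keeping the bounds on passes and list size. By Lemma 3 and (7), replacing $\mathcal D_j$ with the unconditioned $\tilde G_j+\Xi$ changes its success probability by $O(1/s)$.

For fixed $\Xi$, the run on $\tilde G_j+\Xi$ equals the run on $G_0+\Xi$ unless the latter tests $j$. The latter run does not depend on $j$, and it tests or lists at most $qK+1/\delta$ elements. The success probability is thus at most $(qK+1/\delta+O(1))/s$. □

## Appendix F: Proof of Lemma 3

**Directions.** Let $\Gamma=\{1,\dots,s^2\}^s$. Call $\mathbf a\in\Gamma$ *bad* for a vector $\mathbf d\ne\mathbf 0$ if $|\mathbf a\cdot\mathbf d|<\|\mathbf d\|_\infty/2$. Varying a coordinate where $|d_l|$ is largest shows that at most an $s^{-2}$ fraction of $\Gamma$ is bad for $\mathbf d$. So for any set of at most $s$ points, at most half of $\Gamma$ is bad for some difference of two of them.

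Each bad set is cut out of $\Gamma$ by two half-spaces. By Sauer's lemma, there are only $2^{s^{O(1)}}$ unions of at most $s^2/2$ bad sets. With positive probability, a random sample of $s^{O(1)}$ elements of $\Gamma$ is contained in none of these unions. Fix such a sample $\mathcal A$.

Let $\mathcal V$ be the family of vectors $8\mathbf a+\mathbf u$, indexed by $\mathbf a\in\mathcal A$ and $\mathbf u\in\{\mathbf 0\}\cup\{\mathbf e_j\}_j\cup\{\mathbf e_j+\mathbf e_l\}_{j\le l}$. On the cube, $0\le\mathbf v\cdot\mathbf x<L:=10s^3$ for all $\mathbf v\in\mathcal V$.

**The mask.** Take independent Brownian motions $\mathcal B_{\mathbf v}$ on $[-1,L]$ with $\mathcal B_{\mathbf v}(-1)=0$. Set
$$\xi_{\mathbf v}(\tau)=\int_{-1}^\tau\frac{(\tau-\tau')^2}2\,d\mathcal B_{\mathbf v}(\tau'),\qquad\phi_{\mathbf v}(\tau)=\xi_{\mathbf v}(\tau)-\xi_{\mathbf v}(0)+K_0\Big(3L\tau-\frac{\tau^2}2\Big),$$
and $\Xi(\mathbf x)=\beta\sum_{\mathbf v}\phi_{\mathbf v}(\mathbf v\cdot\mathbf x)$.

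Choose $K_0=s^{O(1)}$ so that, with probability at least $1-1/s$, every $|\mathcal B_{\mathbf v}|$ stays below $K_0$. Since $\xi_{\mathbf v}''=\mathcal B_{\mathbf v}$, this event gives $-2K_0\le\phi''_{\mathbf v}\le0$ and $0\le\phi'_{\mathbf v}\le5LK_0$ on $[0,L]$. Extend $\phi_{\mathbf v}$ beyond $L$ by its tangent line. A suitable $\beta$ with $1/\beta=s^{O(1)}$ then gives part 1.

**Interpolation.** Let $\Delta=G'-G$ and write $\|\Delta\|=\|\Delta\|_{C^3}$. Fix any set of at most $s$ points of the cube. We construct smooth functions $h_{\mathbf v}$ that vanish on $(-\infty,-1]$ and satisfy $|h'''_{\mathbf v}|\le s^{O(1)}\|\Delta\|$, such that $\sum_{\mathbf v}h_{\mathbf v}(\mathbf v\cdot\mathbf x)$ has the value and gradient of $\Delta$ at each point. The argument glues Taylor polynomials, as in Whitney's extension theorem.

Pick $\mathbf a\in\mathcal A$ that is bad for no difference of the points. We use only the vectors $\mathbf v=8\mathbf a+\mathbf u$ for this $\mathbf a$, and set the other $h_{\mathbf v}$ to zero. Order the points $\mathbf x_1,\mathbf x_2,\dots$ by increasing $\mathbf a\cdot\mathbf x$. Put $d_1=1$ and $d_t=\|\mathbf x_t-\mathbf x_{t-1}\|_\infty$ for $t\ge2$. Then
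$$\mathbf v\cdot(\mathbf x_t-\mathbf x_{t-1})\ge4d_t-2d_t=2d_t\qquad(t\ge2).\tag{8}$$

Let $P_t$ be the second-order Taylor polynomial of $\Delta$ at $\mathbf x_t$, and let $P_0=0$. Expand $P_t-P_{t-1}$ in $\mathbf z=\mathbf x-\mathbf x_t$. By Taylor's theorem, its coefficients of degree $r$ are at most $(sd_t)^{3-r}\|\Delta\|$ in absolute value. With $\tau_{\mathbf u}=(8\mathbf a+\mathbf u)\cdot\mathbf z$, we have
$$z_j=\tau_{\mathbf e_j}-\tau_{\mathbf 0},\qquad2z_jz_l=\tau_{\mathbf e_j+\mathbf e_l}^2-\tau_{\mathbf e_j}^2-\tau_{\mathbf e_l}^2+\tau_{\mathbf 0}^2.$$
Therefore $P_t-P_{t-1}=\sum_{\mathbf v}Q_{t,\mathbf v}(\mathbf v\cdot\mathbf z)$, where each $Q_{t,\mathbf v}$ is a univariate quadratic whose degree-$r$ coefficient is at most $s^{O(1)}d_t^{3-r}\|\Delta\|$ in absolute value. Define
$$h_{\mathbf v}(\tau)=\sum_t\omega\Big(2+\frac{\tau-\mathbf v\cdot\mathbf x_t}{d_t}\Big)\,Q_{t,\mathbf v}(\tau-\mathbf v\cdot\mathbf x_t).$$

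By (8), at $\mathbf x_{t'}$ the cutoff of term $t$ equals $1$ if $t\le t'$ and $0$ otherwise, with zero derivative in both cases. The value and gradient at $\mathbf x_{t'}$ thus telescope to those of $P_{t'}$, as required.

The third derivative of term $t$ vanishes unless $-d_t\le\tau-\mathbf v\cdot\mathbf x_t\le0$. On that interval $|Q^{(r)}_{t,\mathbf v}|\le s^{O(1)}d_t^{3-r}\|\Delta\|$, while the $(3-r)$-th derivative of the cutoff is $O(d_t^{r-3})$. This bounds $h'''_{\mathbf v}$. Finally, $h_{\mathbf v}$ vanishes on $(-\infty,-1]$ because $d_t\le1$.

**Indistinguishability.** We may assume that the algorithm is deterministic. Let $\mathcal H=L^2([-1,L])^{\mathcal V}$ and $\mathcal W(k)=\sum_{\mathbf v}\int k_{\mathbf v}\,d\mathcal B_{\mathbf v}$. List the returned scalars one at a time. On $G+\Xi$, the $i$-th scalar is $g_i+\mathcal W(k_i)$. On $G'+\Xi$, it is $g_i+\Delta_i+\mathcal W(k_i)$. Here $g_i$, $\Delta_i$ and $k_i\in\mathcal H$ are determined by the earlier answers, and $\Delta_i$ is the corresponding value or partial derivative of $\Delta$.

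For any complete transcript, apply the interpolation to its query points and the origin, and put $h=(h'''_{\mathbf v}/\beta)_{\mathbf v}\in\mathcal H$. We have $h_{\mathbf v}(\tau)=\int_{-1}^\tau\frac12(\tau-\tau')^2h'''_{\mathbf v}(\tau')\,d\tau'$ and $\sum_{\mathbf v}h_{\mathbf v}(0)=\Delta(\mathbf 0)=0$. It follows that
$$\langle h,k_i\rangle=\Delta_i\ \text{ for all }i,\qquad\|h\|\le\Theta:=s^{O(1)}\|\Delta\|.$$

By Gram–Schmidt, write $k_i=\sum_{l<i}c_{il}k_l+\sigma_iu_i$. Here $u_i$ is a unit vector orthogonal to the earlier $k_l$, or $u_i=0$ if $\sigma_i=0$. Given the earlier answers, the $i$-th answer is Gaussian with variance $\sigma_i^2$ under both oracles. The two conditional means differ by
$$\Delta_i-\sum_{l<i}c_{il}\Delta_l=\sigma_i\langle h,u_i\rangle.$$
The left side depends only on the earlier answers, and it is zero when $\sigma_i=0$. By the chain rule and Bessel's inequality, the Kullback–Leibler divergence between the two transcripts is
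$$\tfrac12\,\mathbb E\sum_i\langle h,u_i\rangle^2\le\Theta^2/2.$$
Pinsker's inequality bounds their total variation distance by $\Theta/2$. □
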